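\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\cZ{\mathcal{Z}}
\def\sd{\mathsf{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Gibbs measures and stationary nonlinear Fokker-Planck equations at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary nonlinear Fokker-Planck equation can be solved by sampling the associated $N$-body Gibbs measure. For a bounded kernel $W$ with $\beta\|W\|_\infty<(2\sqrt2e)^{-1}$, Li, Tang and Zhang justified this by an $N$-independent bound on the entropy of the Gibbs measure relative to the tensorized solution. We remove the restriction on the temperature, assuming neither continuity of $W$ nor uniqueness or non-degeneracy of the minimizers of the free energy. For all $\beta$ and $N$, the Gibbs measure is within relative entropy $20\beta^2\|W\|_\infty^2$ of a mixture of tensorized approximate solutions, and this is optimal up to the numerical factor. For mixtures of exact minimizers, we show that the normalized entropy always decays algebraically, and we determine its order. The exponent can be arbitrarily small.
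\end{abstract}

\section{Introduction}

The stationary nonlinear Fokker-Planck equation
\begin{equation}\label{eq:fp}
\nabla\cdot(\rho(\nabla U+\nabla W*\rho))+\beta^{-1}\Delta\rho=0
\end{equation}
describes a population in equilibrium with an external potential $U$ and with its own mean field. It occurs in electrochemistry and in the training of wide neural networks. Li, Tang and Zhang \cite{LTZ} proposed to solve it by drawing samples from the Gibbs measure
\begin{equation}\label{eq:gibbs}
\rho_N\propto\exp\Big(-\beta\sum_{i=1}^N U(x_i)-\frac{\beta}{N-1}\sum_{i<j}W(x_i-x_j)\Big).
\end{equation}
Put $b=\beta\|W\|_\infty$. Their main result \cite[Theorem 3.1]{LTZ} says that if $b<(2\sqrt2e)^{-1}\approx0.13$ and $\rho$ minimizes the free energy, then for large $N$ the unnormalized relative entropy satisfies
\begin{equation}\label{eq:LTZ}
\cH(\rho_N\mid\rho^{\otimes N})\le C.
\end{equation}
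The kernel need not be continuous.

Estimates like \eqref{eq:LTZ} go back to Ben Arous and Zeitouni \cite{BZ}, who treated non-degenerate minimizers and certain degenerate situations; see also \cite{Bo}, and \cite{JKL} for finite state spaces. For the $k$-marginals, Lacker \cite{La} found the sharp order $k^2/N^2$ at high temperature. Ren and Wang \cite{RW} obtained it under a nonlinear log-Sobolev inequality, and Zhang \cite{Zh} proved a R\'enyi version. Uniform bounds at all temperatures have recently been proved for repulsive singular kernels \cite{DGR,WZ}, for which the free energy is convex. At a critical point, precise rates are known for the Curie-Weiss model \cite{JLT}. All these results use information on the free energy landscape. Such information is seldom available for an equation that one wants to solve numerically, and at low temperature the minimizers may be degenerate or form a continuum.

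Two general theories need no such information. Low-complexity Gibbs measures are close to mixtures of product measures \cite{EG,Au,El}, with errors that grow sublinearly in $N$. Entropic de Finetti theorems \cite{BGK,GJK} compare the $k$-marginal of an exchangeable law with a mixture of i.i.d.\ laws, but their bounds diverge with $N$ when $k=N$. Neither yields a bounded error as in \eqref{eq:LTZ}.

In this paper we extend \eqref{eq:LTZ} to every bounded measurable kernel and every temperature. Since phases may coexist, $\rho^{\otimes N}$ has to be replaced by a mixture. In Theorem \ref{thm:main} we construct a probability measure $\pi_N$ such that
\[
\cH\Big(\rho_N\Bigm|\int\nu^{\otimes N}\pi_N(d\nu)\Big)\le20\,b^2\qquad\text{for all }b\text{ and all }N\ge2.
\]
The same mixture approximates every $k$-marginal with error $O(b^2k^2/N^2)$. On average, its components minimize the free energy and solve the self-consistent form of \eqref{eq:fp} up to $O(\log N/N)$. The constants depend on neither $U$ nor the dimension, and the order $b^2$ is optimal for every $b$.

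In Theorem \ref{thm:exact} the components are required to be exact minimizers. We prove that one plus the optimal entropy is then of exact order $N^{1-\theta}(\log N)^\ell$, for a rational $\theta\in(0,1]$ and an integer $\ell$. Hence the empirical measure of a sample always approaches the set of minimizers at an algebraic rate. To our knowledge both theorems are new, even for smooth kernels. Along the way we obtain \eqref{eq:LTZ} itself, with an explicit constant, in the optimal range $b<1$. Unbounded kernels are not treated.

Several of our tools are borrowed. Conditioning on a random number of coordinates is the pinning device of \cite{RT}, which was used for de Finetti theorems in \cite{BGK}. The conditional entropies of $\rho_N$ were studied in \cite{RW}. What we add is a subsampling estimate for these entropies, and a resampling of one block of particles that reaches $k=N$ with no logarithmic loss. The second theorem uses the Hubbard-Stratonovich transform and the coarse-grained free energy (see \cite{EN,Mo}), together with a finite-dimensional reduction in the spirit of \cite{Bo,Si}.

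Section \ref{sec:setup} fixes the setting. Section \ref{sec:main} proves the uniform bound, and Section \ref{sec:exact} deals with exact minimizers. Section \ref{sec:examples} contains the examples that show optimality.

\section{Setup and basic properties}\label{sec:setup}

We first rewrite the Gibbs measure and the free energy relative to a common reference measure. The relative entropy is $\cH(P\mid Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. We write $\nu(f)=\int f\,d\nu$. The total variation norm $\|\cdot\|$ is normalized so that Pinsker's inequality reads $\|P-Q\|^2\le2\cH(P\mid Q)$.

\subsection{The Gibbs measure}

Throughout, $U:\R^d\to(-\infty,\infty]$ is Borel with $0<\int e^{-\beta U}dx<\infty$, and $W(x,y)$ is Borel, symmetric and bounded. This includes the kernels $W(x-y)$ with $W$ even. Set
\[
\gamma(dx)\propto e^{-\beta U(x)}dx,\qquad K=\beta W,\qquad b=\sup|K|.
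\]
For finite signed measures, write $K\nu(x)=\int K(x,y)\nu(dy)$ and $K(\nu,\nu')=\nu'(K\nu)$. For $N\ge2$, the measure \eqref{eq:gibbs} is
\[
\rho_N=Z_N^{-1}\exp\Big(-\frac1{N-1}\sum_{i<j}K(x_i,x_j)\Big)\gamma^{\otimes N}.
\]
Its $k$-marginal is denoted by $\rho_{N,k}$. We let $X=(X_1,\dots,X_N)\sim\rho_N$ and $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$.

\subsection{The free energy and the stationary solutions}

Up to an additive constant, $\beta$ times the mean-field free energy is
\[
G(\nu)=\cH(\nu\mid\gamma)+\tfrac12K(\nu,\nu),\qquad\nu\in\cP(\R^d).
\]
Let $\cM$ be the set of its minimizers. Directly from the definitions,
\begin{equation}\label{eq:reverse}
\cH(\nu^{\otimes N}\mid\rho_N)=NG(\nu)+\log Z_N.
\end{equation}
Define the probability measure $\Pi[\nu]\propto e^{-K\nu}\gamma$. As in \cite{LTZ}, we understand \eqref{eq:fp} in the form $\rho=\Pi[\rho]$, which requires no derivatives. Expanding the square shows that
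\begin{equation}\label{eq:expand}
G(\eta)=\cH(\eta\mid\Pi[\nu])+\tfrac12K(\eta-\nu,\eta-\nu)+c(\nu),
\end{equation}
where $c(\nu)$ does not depend on $\eta$.

\begin{lemma}\label{lem:min}
The set $\cM$ is nonempty, and $\cH(\nu\mid\Pi[\nu])\le4(1+b)(G(\nu)-\min G)$ for every $\nu$. In particular, each $\rho\in\cM$ satisfies $\rho=\Pi[\rho]$ and $e^{-2b}\le d\rho/d\gamma\le e^{2b}$.
\end{lemma}

\begin{proof}
The densities of a minimizing sequence $\nu_n$ are uniformly integrable, so a subsequence converges weakly in $L^1(\gamma)$ to the density of some $\nu$. Then $K\nu_n\to K\nu$ pointwise and boundedly, and uniform integrability gives $K(\nu_n,\nu_n)\to K(\nu,\nu)$. The entropy is lower semicontinuous, so $\nu\in\cM$.

Now let $G(\nu)<\infty$ and take $\eta=(1-t)\nu+t\Pi[\nu]$ in \eqref{eq:expand}. Convexity of the entropy and Pinsker's inequality give $G(\eta)-G(\nu)\le-t(1-tb)\cH(\nu\mid\Pi[\nu])$. Choose $t=1/(2+2b)$.
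\end{proof}

\section{A uniform entropy bound at every temperature}\label{sec:main}

We begin with some standard facts. Put
\[
\cJ(P,Q)=\cH(P\mid Q)+\cH(Q\mid P),\qquad\cD(P\mid Q)=\log\int\frac{dP}{dQ}\,dP.
\]
Then $\|P-Q\|^2\le\cJ(P,Q)$ and $\cH\le\cD$. The functionals $\cH$ and $\cJ$ are jointly convex. The R\'enyi divergence $\cD$ is convex in its second argument, because $t\mapsto1/t$ is log-convex. The entropy inequality
\begin{equation}\label{eq:DV}
P(\Phi)\le\cH(P\mid Q)+\log Q(e^\Phi),
\end{equation}
applied to $\Phi=\log(dQ/dQ')$, yields
\begin{equation}\label{eq:triangle}
\cH(P\mid Q')\le2\cH(P\mid Q)+\cD(Q\mid Q').
\end{equation}
Finally, let $p,q$ be random probability measures with uniformly bounded log-densities relative to $\gamma$. If $q$ is measurable for a $\sigma$-field $\mathcal G$ and $m=\E[p\mid\mathcal G]$, then
\begin{equation}\label{eq:pyth}
\E\cH(p\mid q)=\E\cH(p\mid m)+\E\cH(m\mid q).
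\end{equation}

The mixture is built from the conditional laws
\[
m_n=m_n(X_1,\dots,X_n)=\operatorname{Law}(X_N\mid X_1,\dots,X_n),\qquad0\le n\le N-1.
\]
For $N>20$, put $s=\lfloor N/4\rfloor$ and
\[
\pi_N=\frac1s\sum_{n=s}^{2s-1}\operatorname{Law}(m_n).
\]
For $N\le20$, put $\pi_N=\delta_{m_0}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $Q_{N,k}=\int\nu^{\otimes k}\pi_N(d\nu)$. For every $\beta>0$, every $N\ge2$ and $1\le k\le N$,
\begin{align}
\cH(\rho_N\mid Q_{N,N})&\le20\,b^2,\label{eq:global}\\
\cH(\rho_{N,k}\mid Q_{N,k})&\le100\,b^2\,\frac{k(k-1)}{N^2}.\label{eq:local}
\end{align}
Moreover, for every $\rho\in\cM$,
\begin{equation}\label{eq:free}
\cH(\rho^{\otimes N}\mid\rho_N)+N\int(G(\nu)-\min G)\,\pi_N(d\nu)\le b^2\big(\tfrac12\log N+11\big).
\end{equation}
\end{theorem}

The proof needs one auxiliary lemma. The sequence $(m_n)$ is a martingale with terminal value $m_{N-1}=\Pi[\mu_{N-1}]$, so its densities relative to $\gamma$ lie in $[e^{-2b},e^{2b}]$. By exchangeability, $m_n$ is also the conditional law of $X_{n+1}$. Set $a_n=\E\cH(m_n\mid\gamma)$. By \eqref{eq:pyth} and the chain rule,
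\begin{equation}\label{eq:increments}
\E\cH(m_j\mid m_n)=a_j-a_n\quad(j\ge n),\qquad\cH(\rho_N\mid\gamma^{\otimes N})=\sum_{n=0}^{N-1}a_n.
\end{equation}
In particular $a_n$ is nondecreasing. The lemma says that $n$ particles predict the last one almost as well as all the others do, whatever the phase.

\begin{lemma}\label{lem:sub}
One has $a_{N-1}\le b^2/2$. For $1\le n\le N-1$,
\begin{gather}
a_{N-1}-a_n\le\frac{b^2}{2n},\label{eq:sub1}\\
\E\cD(m_{N-1}\mid m_n)\le\frac{21b^2}{4n},\qquad\E\cH(m_n\mid m_{N-1})\le\frac{21b^2}{4n}.\label{eq:sub2}
\end{gather}
\end{lemma}

\begin{proof}
For a probability measure $\nu$, the function $\psi(t)=\log\gamma(e^{-tK\nu})$ has $\psi''\le b^2$. Hence $\cH(\Pi[\nu]\mid\gamma)=\int_0^1t\psi''(t)\,dt\le b^2/2$, which is the first claim.

Let $p=m_{N-1}$, $q=\Pi[\mu_n]$ and $g=K(\mu_n-\mu_{N-1})$, so that $q=e^{-g}p/p(e^{-g})$. Given $\mu_{N-1}$, the measure $p$ is fixed and $X_1,\dots,X_n$ form a sample without replacement from the $N-1$ points. For each $x$ we thus have $\E[g(x)\mid\mu_{N-1}]=0$, and Hoeffding's inequality \cite[Theorem 4 and (4.16)]{Ho} gives
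\[
\E[e^{-tg(x)}\mid\mu_{N-1}]\le e^{t^2b^2/(2n)},\qquad t\in\R.
\]
Applying Jensen's inequality for each of the two bounds, we get
\[
0\le L(t):=\E\log p(e^{-tg})\le\frac{t^2b^2}{2n}.
\]
Since $q$ depends only on $X_1,\dots,X_n$, \eqref{eq:pyth} gives $\E\cH(p\mid m_n)\le\E\cH(p\mid q)=L(1)$. This is \eqref{eq:sub1}.

Let $p'$ be a conditionally independent copy of $p$ given $X_1,\dots,X_n$, and identify measures with their densities. By the Cauchy-Schwarz inequality,
\[
\cD(p\mid p')\le\frac12\log\int(q/p)^{-3}dp+\frac12\log\int(q/p')^{3}dp'.
\]
The pairs $(p,q)$ and $(p',q)$ have the same law, and $\E\log\int(q/p)^tdp=L(t)-tL(1)$. Therefore
\[
\E\cD(p\mid p')\le\frac12\big(L(-3)+3L(1)+L(3)\big)\le\frac{21b^2}{4n}.
\]
As $m_n$ is the conditional mean of $p'$ given $X$, convexity gives $\E\cD(p\mid m_n)\le\E\cD(p\mid p')$ and $\E\cH(m_n\mid p)\le\E\cH(p'\mid p)\le\E\cD(p'\mid p)$. The roles of $p$ and $p'$ are symmetric, so \eqref{eq:sub2} follows.
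\end{proof}

Summing \eqref{eq:sub1} over all $n$ costs a factor $\log N$, which comes from the first few particles. To avoid this loss in \eqref{eq:global}, we use one block of particles only to select the component of the mixture, and then replace that block by a fresh one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $N\le20$, then $\cH(\rho_{N,k}\mid m_0^{\otimes k})=\sum_{j<k}(a_j-a_0)\le(k-1)b^2/2$, which implies \eqref{eq:global} and \eqref{eq:local}. In Steps 1 and 2 we assume $N>20$, so that $s\ge5$ and $4s\le N\le5s$.

\emph{Step 1: the full law.} Fix $s\le n\le2s-1$ and put $r=N-1-n$. Then $n+1\le r\le4n$. Let
\[
A=(X_1,\dots,X_n),\qquad B=(X_{n+1},\dots,X_{N-1}).
\]
Given $(A,B)$, draw $Y=(Y_1,\dots,Y_{n+1})$ successively, with $Y_{j+1}$ having the conditional law
\[
\tilde m_j:=m_{r+j}(B,Y_1,\dots,Y_j),\qquad0\le j\le n.
\]
Then $(B,Y)\sim\rho_N$, and $Y$ is independent of $A$ given $B$. In particular $\E[\tilde m_j\mid A,B]=m_r(B)$. Joint convexity, the chain rule, \eqref{eq:pyth} and \eqref{eq:increments} give
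\begin{align*}
\cH\big(\rho_N\mid\E\,m_n(A)^{\otimes N}\big)
&\le\E\cH\big(\operatorname{Law}(B,Y\mid A)\mid m_n(A)^{\otimes N}\big)\\
&=\sum_{j=n}^{N-2}(a_j-a_n)+\sum_{j=0}^n\E\cH(\tilde m_j\mid m_n(A))\\
&=\sum_{j=n}^{N-2}(a_j-a_n)+\sum_{j=0}^n(a_{r+j}-a_r)+(n+1)\,\E\cH(m_r(B)\mid m_n(A)).
\end{align*}
By \eqref{eq:sub1}, the two sums are at most $rb^2/(2n)\le2b^2$ and $(n+1)b^2/(2r)\le b^2/2$.

For the last term, apply \eqref{eq:triangle} with the intermediate measure $p=m_{N-1}(A,B)$. This is a symmetric function of its $N-1$ arguments, so \eqref{eq:sub2} applies to either block:
\[
\E\cH(m_r(B)\mid m_n(A))\le2\,\E\cH(m_r(B)\mid p)+\E\cD(p\mid m_n(A))\le\frac{21b^2}4\Big(\frac2r+\frac1n\Big).
\]
The total is at most $\big(2+\frac12+\frac{21}4(2+\frac65)\big)b^2\le20b^2$. Averaging over $n$ and using convexity proves \eqref{eq:global}.

\emph{Step 2: the marginals.} If $k>N-2s+1$, then $k(k-1)\ge N^2/4$. In that case \eqref{eq:local} follows from \eqref{eq:global}, since projections decrease relative entropy. Otherwise $n+k\le N$ for all $n\le2s-1$, and $(X_{n+1},\dots,X_{n+k})\sim\rho_{N,k}$. Conditioning on the first $n$ particles, we find
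\[
\cH(\rho_{N,k}\mid Q_{N,k})\le\frac1s\sum_{j=0}^{k-1}\sum_{n=s}^{2s-1}(a_{n+j}-a_n)
=\frac1s\sum_{j=0}^{k-1}\sum_{i=0}^{j-1}(a_{2s+i}-a_{s+i})\le\frac{b^2k(k-1)}{4s^2}.
\]
The last inequality uses $a_{2s+i}-a_{s+i}\le a_{N-1}-a_s\le b^2/(2s)$. Since $s\ge N/5$, this proves \eqref{eq:local}.

\emph{Step 3: the free energy.} Let $N\ge2$. By \eqref{eq:reverse}, the left side of \eqref{eq:free} equals $\log Z_N+N\int G\,d\pi_N$. From \eqref{eq:increments},
\[
\log Z_N=-\sum_{n=0}^{N-1}a_n-\frac N2\int K\,d\rho_{N,2},\qquad
\int G\,d\pi_N\le a_{N-1}+\frac12\int K\,dQ_{N,2}.
\]
Lemma \ref{lem:sub} gives $\sum_n(a_{N-1}-a_n)\le\frac{b^2}2(2+\log N)$. Pinsker's inequality and \eqref{eq:local} give $\|Q_{N,2}-\rho_{N,2}\|\le20b/N$, so the interaction terms contribute at most $10b^2$.
\end{proof}

By Lemma \ref{lem:min} and \eqref{eq:free}, the components of the mixture are approximate stationary solutions.

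\begin{corollary}
For all $\beta>0$ and $N\ge2$,
\[
\int\cH(\nu\mid\Pi[\nu])\,\pi_N(d\nu)\le\frac{2b^2(1+b)(\log N+22)}{N}.
\]
\end{corollary}

\begin{remark}
The constants do not depend on $\gamma$, which may therefore vary with $N$. The two-species model of \cite[Section 4]{LTZ} is a one-species model for the pairs $(x_i,y_i)\in\R^{2d}$, once $W_c(x_i,y_i)/N$ is put into the external potential. Thus \eqref{eq:global} and \eqref{eq:local} hold for it at every temperature, with a mixture of laws on $\R^{2d}$ and $b=\beta(\|W_1\|_\infty+\|W_2\|_\infty+2\|W_c\|_\infty)$.
\end{remark}

The same conditional laws give an explicit bound when a single component suffices. We will need it in the next section.

\begin{proposition}\label{prop:single}
Let $\rho=\Pi[\rho]$ and $0\le\kappa<1$. Suppose that $K(\nu-\rho,\nu-\rho)\ge-\kappa\cJ(\nu,\rho)$ whenever $\cJ(\nu,\rho)<\infty$. Then for all $N\ge2$,
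\begin{equation}\label{eq:single}
\cH(\rho_N\mid\rho^{\otimes N})+\cH(\rho^{\otimes N}\mid\rho_N)\le\frac N{N-1}\,\frac{b^2}{2(1-\kappa)}.
\end{equation}
If $b<1$, the hypothesis holds with $\kappa=b$.
\end{proposition}

\begin{proof}
Let $\tilde K(x,y)=K(\delta_x-\rho,\delta_y-\rho)$, which has zero $\rho$-mean in each variable, and let $T=-\E\tilde K(X_1,X_2)$. Since $\rho=\Pi[\rho]$,
\[
\frac{d\rho_N}{d\rho^{\otimes N}}\propto\exp\Big(-\frac1{N-1}\sum_{i<j}\tilde K(x_i,x_j)\Big),\qquad
\frac{dm_{N-1}}{d\rho}\propto e^{-\tilde K\mu_{N-1}}.
\]
Normalizing constants cancel in $\cJ$. Hence $\cJ(\rho_N,\rho^{\otimes N})=NT/2$ and $\E\cJ(m_{N-1},\rho)=T$.

Let $P$ be the law of $(X_{N-1},X_N)$ given the other particles. Both of its marginals equal $m:=m_{N-2}$. Its log-density relative to $m^{\otimes2}$ has the form $u(x)+u(y)-K(x,y)/(N-1)$ with $u$ bounded. Put
\[
\Delta=\int K\,d(m^{\otimes2}-P)=\int\tilde K\,d(m^{\otimes2}-P).
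\]
Then $\cJ(P,m^{\otimes2})=\Delta/(N-1)$ and $\Delta^2\le b^2\cJ(P,m^{\otimes2})$, so $\Delta\le b^2/(N-1)$. Consequently,
\[
T=\E\Delta-\E K(m-\rho,m-\rho)\le\frac{b^2}{N-1}+\kappa\,\E\cJ(m,\rho)\le\frac{b^2}{N-1}+\kappa T,
\]
where the last step is Jensen's inequality for the martingale $(m_n)$. This proves \eqref{eq:single}. The final assertion follows from $|K(\nu-\rho,\nu-\rho)|\le b\|\nu-\rho\|^2\le b\cJ(\nu,\rho)$.
\end{proof}

\section{Convergence to the exact stationary solutions}\label{sec:exact}

We now ask what is lost if the components of the mixture must be exact minimizers. In this section $c,C>0$ and the constants implied by $\asymp$ may depend on $\gamma$ and $K$, but not on $N$.

\subsection{The convergence result}

Define
\[
\cE_N=\inf_{\pi\in\cP(\cM)}\cH\Big(\rho_N\Bigm|\int_{\cM}\rho^{\otimes N}\pi(d\rho)\Big).
\]
If the minimizer is unique, $\cE_N$ is the entropy in \eqref{eq:LTZ}.

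\begin{theorem}\label{thm:exact}
For every $\beta>0$ and every bounded measurable symmetric $W$, there are a rational number $\theta\in(0,1]$ and an integer $\ell$ such that
\[
1+\cE_N\asymp N^{1-\theta}(\log N)^\ell,\qquad N\ge2.
\]
If, for some $p\ge2$, one has $G(\nu)-\min G\ge c\inf_{\rho\in\cM}\|\nu-\rho\|^p$ for all $\nu$, then $\cE_N\le CN^{1-2/p}$.
\end{theorem}

In particular, quadratic growth gives $\cE_N\le C$, even if $\cM$ is a continuum. The pair $(\theta,\ell)$ is determined by the finite-dimensional formula \eqref{eq:volume} below.

\subsection{Reduction to finite dimensions}

The first lemma confines the lack of convexity of $G$ to finitely many directions. Put $R=2e^{2b}$ and $h(t)=t\log t-t+1$.

\begin{lemma}\label{lem:garding}
There is a bounded Borel map $\phi:\R^d\to\R^M$, with $M<\infty$, such that the kernel $K_0(x,y)=K(x,y)+\phi(x)\cdot\phi(y)$ satisfies
\begin{equation}\label{eq:garding}
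K_0(\nu-\rho,\nu-\rho)\ge-\tfrac12\cH(\nu\mid\rho)
\end{equation}
for all probability measures $\nu,\rho$ with $\rho\le R\gamma$.
\end{lemma}

\begin{proof}
Fix $L>e$ and $\varepsilon>0$. By martingale convergence, there is a finite Borel partition $E_1,\dots,E_M$ such that the average $K_1$ of $K$ over the cells $E_i\times E_j$ satisfies $\|K-K_1\|_{L^2(\gamma\otimes\gamma)}\le\varepsilon$. Note that $|K_1|\le b$.

We may assume $H:=\cH(\nu\mid\rho)<\infty$. Put $f=d\nu/d\rho$ and $u=d(\nu-\rho)/d\gamma$, and split $u$ into $u_1=u1_{\{f\le L\}}$ and $u_2=u1_{\{f>L\}}$. We have $h(t)\ge(t-1)^2/(2L)$ for $t\le L$, and $h(t)\ge(t-1)(\log L-1)$ for $t>L$. With norms taken relative to $\gamma$, and since $\|u_2\|_1\le1$,
\[
\|u_1\|_2^2\le2LRH,\qquad\|u_2\|_1^2\le\frac H{\log L-1},\qquad\|u\|_1^2\le2H.
\]
Writing $(K-K_1)(u,u)=(K-K_1)(u_1,u_1)+(K-K_1)(u_2,u+u_1)$, we obtain
\[
|(K-K_1)(u,u)|\le\Big(2\varepsilon LR+4b\sqrt{\frac2{\log L-1}}\Big)H.
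\]
Choose $L$, and then $\varepsilon$, so that this is at most $H/2$. Finally, $|K_1(u,u)|\le bM\sum_i(\nu(E_i)-\rho(E_i))^2$. Hence $\phi=\sqrt{bM}\,(1_{E_1},\dots,1_{E_M})$ has the required property.
\end{proof}

Fix any bounded $\phi$ for which \eqref{eq:garding} holds. For $z\in\R^M$, let
\[
G_z(\nu)=G(\nu)+\tfrac12|z-\nu(\phi)|^2,\qquad\Psi(z)=\min G_z-\min G.
\]
Up to a constant, $G_z$ is the free energy with kernel $K_0$ and reference measure $\gamma_z\propto e^{z\cdot\phi}\gamma$. The function $\Psi$ is locally Lipschitz, and $\Psi(z)\ge\frac12(|z|-\|\phi\|_\infty)_+^2$. Its zero set is the compact set $\cZ=\{\rho(\phi):\rho\in\cM\}$. Write $\sd(z)=\operatorname{dist}(z,\cZ)$.

\begin{lemma}\label{lem:analytic}
There is an open set $O\supset\cZ$ such that, for $z\in O$, $G_z$ has a unique minimizer $\nu_z$, and $\nu_z\le R\gamma$. The maps $z\mapsto\log(d\nu_z/d\gamma)\in L^\infty(\gamma)$ and $\Psi$ are real analytic on $O$. Moreover, $\cM=\{\nu_z:z\in\cZ\}$.
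\end{lemma}

\begin{proof}
Fix $\rho\in\cM$ and $z_0=\rho(\phi)$. For $v\in L^\infty(\gamma)$, let $\nu^v\propto e^v\gamma$. The left side of the equation
\begin{equation}\label{eq:ift}
v+K_0\nu^v-z\cdot\phi=0
\end{equation}
is analytic in $(v,z)$, and vanishes at $(-K\rho,z_0)$. Its derivative in $v$ there is $I+TP$. Here $T$ is the operator with kernel $K_0$ on $L^2(\rho)$, and $Pw=w-\rho(w)$.

Taking $\nu=(1+tPw)\rho$ in \eqref{eq:garding}, with $w$ bounded and $t\to0$, gives $PTP\ge-\frac14$. Thus $I+P(TP)$ is invertible on $L^2(\rho)$, and hence so is $I+(TP)P=I+TP$. Since $T$ maps $L^2$ boundedly into $L^\infty$, the operator $I+TP$ is also invertible on $L^\infty$.

The analytic implicit function theorem now gives a solution $v(z)$ of \eqref{eq:ift} near $z_0$. Since $\rho\le e^{2b}\gamma$, the measure $\nu_z:=\nu^{v(z)}$ satisfies $\nu_z\le R\gamma$ on a smaller neighborhood. It is a fixed point for the system $(\gamma_z,K_0)$, so \eqref{eq:expand} and \eqref{eq:garding} imply
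\[
G_z(\eta)-G_z(\nu_z)\ge\tfrac34\cH(\eta\mid\nu_z)\qquad\text{for all }\eta.
\]
Therefore $\nu_z$ is the unique minimizer, the local branches agree on overlaps, and $\nu_{z_0}=\rho$. Finally, $\Psi(z)=G_z(\nu^{v(z)})-\min G$ is a composition of analytic maps.
\end{proof}

The next lemma will provide the lower bound.

\begin{lemma}\label{lem:lower}
Let $\varphi$ be a bounded Borel map from $\R^d$ to a separable Hilbert space. Then
\[
N\,\E\inf_{\rho\in\cM}|\mu_N(\varphi)-\rho(\varphi)|^2\le C_\varphi(1+\cE_N).
\]
\end{lemma}

\begin{proof}
Under any $\rho^{\otimes N}$, the variable $S=\sqrt N|\mu_N(\varphi)-\rho(\varphi)|$ has mean at most $\|\varphi\|_\infty$. By the bounded differences inequality, $\int e^{cS^2}d\rho^{\otimes N}\le2$ for some $c>0$ depending only on $\|\varphi\|_\infty$. Hence $\Phi=cN\inf_{\rho\in\cM}|\mu_N(\varphi)-\rho(\varphi)|^2$ satisfies $Q(e^\Phi)\le2$ for every mixture $Q$ in the definition of $\cE_N$. Now apply \eqref{eq:DV}.
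\end{proof}

We also quote two results of real analytic geometry.
\begin{itemize}
\item[(A)] (\L ojasiewicz; see \cite{BM}.) Let $\Psi\ge0$ be analytic near a compact semianalytic set $\Omega$, with nonempty zero set $\cZ\subset\Omega$. Then $\Psi\ge c\operatorname{dist}(\cdot,\cZ)^p$ on $\Omega$ for some $c>0$ and $p<\infty$.
\item[(B)] (Comte, Lion and Rolin \cite{CLR}.) Let $S\subset\R\times\R^n$ be compact and subanalytic. The Lebesgue measure $V(t)$ of its fiber over $t$ is a polynomial in finitely many globally subanalytic functions of $t$ and their logarithms.
\end{itemize}
Globally subanalytic functions of one variable have convergent Puiseux expansions. So if $V$ in (B) is positive for small $t>0$, then $V(t)\sim ct^\lambda|\log t|^j$ as $t\downarrow0$, with $\lambda\ge0$ rational and $j\ge0$ an integer.

\subsection{Proof of Theorem \ref{thm:exact}}

Choose $t_0>0$ so small that the compact set $\Omega=\{\Psi\le t_0\}$ lies in $O$. Let
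\[
\zeta=\mu_N(\phi)+N^{-1/2}\xi,
\]
where $\xi$ is a standard Gaussian vector in $\R^M$ independent of $X$.

\emph{Step 1: the law of $\zeta$.} Let $\rho_N^z$ be the Gibbs measure of the system $(\gamma_z,K_0)$, and write
\[
Z_N(z)\rho_N^z=\exp\Big(-\frac N2|z|^2+\sum_iz\cdot\phi(x_i)-\frac1{N-1}\sum_{i<j}K_0(x_i,x_j)\Big)\gamma^{\otimes N}.
\]
The quantities $\frac N2|\mu_N(\phi)|^2$ and $\frac1{N-1}\sum_{i<j}\phi(X_i)\cdot\phi(X_j)$ differ by at most $\|\phi\|_\infty^2$. So the joint law of $(X,\zeta)$ is within constant factors of a multiple of $Z_N(z)\rho_N^z(dx)\,dz$. In particular,
\begin{equation}\label{eq:cond}
P^z:=\operatorname{Law}(X\mid\zeta=z)\le C\rho_N^z.
\end{equation}
As in \eqref{eq:reverse},
\[
\log Z_N(z)=-N\min G-N\Psi(z)+r_N(z),
\]
where $r_N(z)=\cH(\nu^{\otimes N}\mid\rho_N^z)$ for any minimizer $\nu$ of $G_z$. The estimates of Section \ref{sec:main} are uniform in the reference measure. Thus \eqref{eq:free} gives $0\le r_N(z)\le C\log N$ for all $z$. By \eqref{eq:garding} and Proposition \ref{prop:single} with $\kappa=\frac12$,
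\begin{equation}\label{eq:tilted}
r_N(z)+\cH(\rho_N^z\mid\nu_z^{\otimes N})\le C,\qquad z\in O.
\end{equation}
By continuity and the quadratic growth of $\Psi$ at infinity,
\[
I_N:=\int_\Omega e^{-N\Psi}dz\ge ce^{-Nt_0/2},\qquad\int_{\Omega^c}(1+|z|^2)e^{-N\Psi}dz\le Ce^{-Nt_0}.
\]
It follows that the density of $\zeta$ is $\asymp I_N^{-1}e^{-N\Psi}$ on $\Omega$, and that
\begin{equation}\label{eq:tail}
\E\big[(1+|\zeta|^2)1_{\{\zeta\notin\Omega\}}\big]\le Ce^{-cN}.
\end{equation}

\emph{Step 2: comparison with the entropy.} We claim that
\begin{equation}\label{eq:compare}
1+\cE_N\asymp1+N\,\E\,\sd(\zeta)^2.
\end{equation}
We have $\E\,\sd(\zeta)^2\le2\E\,\sd(\mu_N(\phi))^2+2M/N$. So Lemma \ref{lem:lower} bounds the right side of \eqref{eq:compare} by a constant times the left side.

For the converse, let $\bar z$ be a Borel choice of a point of $\cZ$ nearest to $z$. Then $\nu_{\bar z}\in\cM$, and by convexity
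\begin{equation}\label{eq:upper}
\cE_N\le\E\cH(P^\zeta\mid\nu_{\bar\zeta}^{\otimes N}).
\end{equation}
For any probability measures with $P\le CP'$,
\[
\cH(P\mid Q)\le\log C+C\int\log_+\frac{dP'}{dQ}\,dP'\le\log C+C\big(\cH(P'\mid Q)+1\big).
\]
Hence \eqref{eq:cond} and \eqref{eq:tilted} give $\cH(P^z\mid\nu_z^{\otimes N})\le C$ on $\Omega$. By Lemma \ref{lem:analytic}, $\log(d\nu_z/d\gamma)$ is Lipschitz from the compact set $\Omega$ to $L^\infty$. So $\cD(\nu_z\mid\nu_{\bar z})\le\int(d\nu_z/d\nu_{\bar z}-1)^2d\nu_{\bar z}\le C\sd(z)^2$ there. Now \eqref{eq:triangle} yields
\[
\cH(P^z\mid\nu_{\bar z}^{\otimes N})\le C+CN\sd(z)^2,\qquad z\in\Omega.
\]
For $z\notin\Omega$, the same entropy is at most $CN(1+|z|)$, as one sees by bounding the log-densities. Together with \eqref{eq:tail} and \eqref{eq:upper}, this proves \eqref{eq:compare}.

\emph{Step 3: asymptotics.} For $0<t\le t_0$, put
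\[
V_0(t)=\int_{\{\Psi\le t\}}dz,\qquad V_1(t)=\int_{\{\Psi\le t\}}\sd(z)^2dz.
\]
Both are positive, because the open set $\{0<\Psi<t\}$ is nonempty. The distance to $\cZ$ is subanalytic \cite{BM}, and $V_1(t)$ is the volume of $\{(z,y):\Psi(z)\le t,\ 0\le y\le\sd(z)^2\}$. Thus (B) applies to both functions, and $V_i(t)\sim c_it^{\lambda_i}|\log t|^{j_i}$. For $i=0,1$ and large $N$, Fubini's theorem then gives
\[
\int_\Omega\sd^{2i}e^{-N\Psi}dz=e^{-Nt_0}V_i(t_0)+N\int_0^{t_0}e^{-Nt}V_i(t)\,dt\asymp V_i(1/N).
\]
By Steps 1 and 2,
\begin{equation}\label{eq:volume}
1+\cE_N\asymp1+N\frac{V_1(1/N)}{V_0(1/N)}\asymp1+N^{1-(\lambda_1-\lambda_0)}(\log N)^{j_1-j_0}.
\end{equation}
By (A), $\Psi\ge c\,\sd^p$ on $\Omega$ for some $p$. Hence $V_1(t)\le Ct^{2/p}V_0(t)$, and $\lambda_1>\lambda_0$. If \eqref{eq:volume} stays bounded, take $(\theta,\ell)=(1,0)$. Otherwise take $(\theta,\ell)=(\lambda_1-\lambda_0,j_1-j_0)$. Each $\cE_N$ is finite, so small $N$ only affect the constants.

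Finally, assume the growth condition with exponent $p\ge2$. For $z\in\Omega$,
\[
\sd(z)\le|z-\nu_z(\phi)|+\|\phi\|_\infty\inf_{\rho\in\cM}\|\nu_z-\rho\|\le\sqrt{2\Psi(z)}+C\Psi(z)^{1/p}\le C\Psi(z)^{1/p}.
\]
Thus $V_1(t)\le Ct^{2/p}V_0(t)$ with this $p$, and \eqref{eq:volume} gives $\cE_N\le CN^{1-2/p}$.\qed

\medskip
We deduce that the sampling method converges at every temperature.

\begin{corollary}
For every $\beta>0$ and $\alpha>d/2$, with $\theta,\ell$ as in Theorem \ref{thm:exact},
\[
\E\inf_{\rho\in\cM}\|\mu_N-\rho\|_{H^{-\alpha}}^2\le C_\alpha N^{-\theta}(\log N)^\ell.
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:lower} to the bounded continuous map $x\mapsto\delta_x\in H^{-\alpha}(\R^d)$.
\end{proof}

This statement concerns a single configuration. When phases coexist, an average over several configurations approximates a convex combination of minimizers, which need not solve \eqref{eq:fp}.

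\section{Examples}\label{sec:examples}

\subsection{Optimal dependence on the temperature}

The next example shows that, even with the best possible mixture, the factor $20$ in \eqref{eq:global} cannot be lowered below $1/12$.

\begin{proposition}\label{prop:sharp}
For every $b>0$ there are a dimension $d$, a potential $U$ and a kernel $W(x-y)$ with $\beta\|W\|_\infty\le b$ such that
\[
\liminf_{N\to\infty}\ \inf_{\pi\in\cP(\cP(\R^d))}\cH\Big(\rho_N\Bigm|\int\nu^{\otimes N}\pi(d\nu)\Big)\ge\frac{b^2}{12}.
\]
\end{proposition}

\begin{proof}
Take $d=\lceil2500b^2\rceil$ and $\tau=d^{-1/2}$, so that $b\tau\le1/50$. Let $\gamma$ be uniform on $\{x:\frac34\le|x_j|\le\frac54\text{ for all }j\}$. Put $\sigma_j(x)=\operatorname{sign}x_j$, $\sigma=(\sigma_1,\dots,\sigma_d)$ and $\sigma_I=\prod_{j\in I}\sigma_j$. Let $K=bS$, where
\[
S(x,y)=\operatorname{Im}\prod_{j=1}^d\frac{1+\mathrm i\tau\sigma_j(x)\sigma_j(y)}{\sqrt{1+\tau^2}}
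=c_d\sum_{|I|\text{ odd}}(-1)^{(|I|-1)/2}\tau^{|I|}\sigma_I(x)\sigma_I(y)
\]
and $c_d=(1+1/d)^{-d/2}\in[e^{-1/2},1]$. Then $|S|\le1$ and $S\gamma=0$. On the support of $\gamma$, the kernel $S$ is an even function of $x-y$.

\emph{Step 1: an entropy bound for the energy.} We show that
\begin{equation}\label{eq:energy}
|S(\nu,\nu)|\le25\tau H,\qquad H:=\cH(\nu\mid\gamma).
\end{equation}
Let $f$ be the density of the law of $\sigma$ under $\nu$, relative to the uniform measure on $\{\pm1\}^d$. Then $\int h(f)\le H$. Put $f_1=\min(f,e^{1/\tau})$. Since $h'\ge1/\tau$ beyond $e^{1/\tau}$, we have $\|f-f_1\|_1\le\tau H$. Comparing second derivatives gives
\[
t^{1+\tau}\le1+(1+\tau)(t-1)+2e\tau h(t),\qquad0\le t\le e^{1/\tau}.
\]
Hence $\int f_1^{1+\tau}\le\min(e,1+2e\tau H)$, and so $\|f_1\|_{1+\tau}^2\le1+2e(1+e)\tau H$. Bonami's inequality \cite[Chapters 9 and 10]{OD} states that $\sum_I\tau^{|I|}\hat f_1(I)^2\le\|f_1\|_{1+\tau}^2$ for the Fourier-Walsh coefficients $\hat f_1(I)$. Therefore
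\[
|S(\nu,\nu)|\le2\|f-f_1\|_1+\|f_1\|_{1+\tau}^2-\|f_1\|_1^2\le(4+2e(1+e))\tau H,
\]
which proves \eqref{eq:energy}.

\emph{Step 2: fluctuations under $\rho_N$.} Write $K=\sum_{I\ne\emptyset}\lambda_I\sigma_I\otimes\sigma_I$ and $\xi_I=\sqrt N\mu_N(\sigma_I)$. The unnormalized Gibbs weight is
\[
\exp\Big(-\frac N{2(N-1)}\sum_I\lambda_I(\xi_I^2-1)\Big).
\]
By \eqref{eq:energy}, Proposition \ref{prop:single} applies to the kernel $\frac32K$ with $\rho=\gamma$ and $\kappa=\frac34$. In view of \eqref{eq:reverse}, the weights are bounded in $L^{3/2}(\gamma^{\otimes N})$. The central limit theorem and uniform integrability then show that, under $\rho_N$, the $\xi_I$ converge to independent centered Gaussians with variances $(1+\lambda_I)^{-1}$. Their second moments converge too, by H\"older's inequality. Set
\[
\xi=(\xi_{\{j\}})_{j\le d},\qquad\lambda=\lambda_{\{j\}}=c_db\tau,\qquad A_N=\{\max_{I\ne\emptyset}|\xi_I|\le N^{1/4}\}.
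\]
Then $\E|\xi|^2\to d/(1+\lambda)$ and $\rho_N(A_N)\to1$.

\emph{Step 3: comparison with mixtures.} Let $F_N=1_{A_N}e^{-\lambda|\xi|^2/2}$, with the convention $\operatorname{sign}0=1$. We claim that
\begin{equation}\label{eq:test}
\limsup_{N\to\infty}\sup_\nu\nu^{\otimes N}(F_N)\le(1+\lambda)^{-d/2}.
\end{equation}
Take any sequence $\nu_N$, and pass to a subsequence along which the law of $\sigma$ converges. If the limit is not uniform, then $\nu_N^{\otimes N}(A_N)\to0$ by Chebyshev's inequality. If it is uniform, the covariance of $\sigma$ tends to the identity. With $g$ a standard Gaussian vector in $\R^d$, dominated convergence then gives
\[
\nu_N^{\otimes N}(F_N)\le\E_g\big|\nu_N(e^{\mathrm i\sqrt{\lambda/N}\,g\cdot\sigma})\big|^N\longrightarrow\E_ge^{-\lambda|g|^2/2}=(1+\lambda)^{-d/2}.
\]
This proves \eqref{eq:test}. Apply \eqref{eq:DV} to $\Phi=\log(\delta+F_N)$, and let $N\to\infty$ and then $\delta\downarrow0$. The lower limit in the proposition is at least
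\[
\frac d2\Big(\log(1+\lambda)-\frac\lambda{1+\lambda}\Big)\ge\frac{d\lambda^2}{4(1+\lambda)^2}\ge\frac{b^2}{4e(1.02)^2}\ge\frac{b^2}{12}.\qedhere
\]
\end{proof}

\subsection{Curie-Weiss models}

The following critical models are of the type studied by Ellis and Newman \cite{EN}. Fix an integer $q\ge2$. Choose $\phi:\R^d\to\R$ whose law under $\gamma$ is the $q$-point Gauss quadrature rule for the standard normal distribution, and let $K(x,y)=-\phi(x)\phi(y)$. Then \eqref{eq:garding} holds with $K_0=0$. The error formula for Gauss quadrature shows that $e^{z^2/2}-\gamma(e^{z\phi})$ is positive for $z\ne0$, and is asymptotic to $\frac{q!}{(2q)!}z^{2q}$ as $z\to0$. Consequently,
\[
\Psi(z)=\tfrac12z^2-\log\gamma(e^{z\phi})
\]
vanishes only at $0$, to order exactly $2q$, and $\cM=\{\gamma\}$. Formula \eqref{eq:volume} gives
\[
1+\cH(\rho_N\mid\gamma^{\otimes N})\asymp N^{1-1/q}.
\]
So $\theta$ can be arbitrarily small, even when the minimizer is unique. In particular, the approximate solutions in Theorem \ref{thm:main} cannot be replaced by exact minimizers.

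For $q=2$ one has $\phi=\pm1$ and $b=1$. Thus \eqref{eq:LTZ}, which holds for all $b<1$ by Proposition \ref{prop:single}, fails at $b=1$. With the same $\phi$, take $K=-b\,\phi\otimes\phi$ with $b<1$. The argument of Step 2 above, with $\frac32$ replaced by a number in $(1,1/b)$, gives $N\E\mu_N(\phi)^2\to1/(1-b)$. Hence
\[
\cJ(\rho_N,\gamma^{\otimes N})=\frac{bN}{2(N-1)}\big(N\E\mu_N(\phi)^2-1\big)\longrightarrow\frac{b^2}{2(1-b)},
\]
and the constant in \eqref{eq:single} is asymptotically attained.

\begin{thebibliography}{99}
\bibitem{Au} T. Austin, The structure of low-complexity Gibbs measures on product spaces, arXiv:1810.07278.
\bibitem{BZ} G. Ben Arous and O. Zeitouni, Increasing propagation of chaos for mean field models, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35 (1999), 85--102.
\bibitem{BGK} M. Berta, L. Gavalakis and I. Kontoyiannis, A third information-theoretic approach to finite de Finetti theorems, arXiv:2304.05360.
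\bibitem{BM} E. Bierstone and P. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{Bo} E. Bolthausen, Laplace approximations for sums of independent random vectors II: degenerate maxima and manifolds of maxima, \emph{Probab. Theory Related Fields} 76 (1987), 167--206.
\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.
\bibitem{DGR} M. G. Delgadino, R. Gvalani and M. Rosenzweig, Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert--Schmidt regime, arXiv:2609.02743.
\bibitem{El} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, arXiv:1811.11530.
\bibitem{EG} R. Eldan and R. Gross, Decomposition of mean-field Gibbs distributions into product measures, arXiv:1708.05859.
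\bibitem{EN} R. S. Ellis and C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978), 117--139.
\bibitem{GJK} L. Gavalakis, O. Johnson and I. Kontoyiannis, Finite de Finetti bounds in relative entropy, arXiv:2407.12921.
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{JKL} J. Jalowy, Z. Kabluchko and M. L\"owe, Propagation of chaos and residual dependence in Gibbs measures on finite sets, arXiv:2410.08004.
\bibitem{JLT} J. Jalowy, M. L\"owe and S. Terveer, The speed of convergence for propagation of chaos in the mean-field Ising model, arXiv:2611.17911.
\bibitem{La} D. Lacker, Quantitative approximate independence for continuous mean field Gibbs measures, arXiv:2105.03238.
\bibitem{LTZ} L. Li, Y. Tang and J. Zhang, Solving stationary nonlinear Fokker-Planck equations via sampling, arXiv:2310.00544.
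\bibitem{Mo} P. Monmarch\'e, Equivalence between $N$-particle log-Sobolev inequalities and non-linear \L ojasiewicz inequalities for a class of mean field systems, arXiv:2609.06574.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA} (2012), 373--387.
\bibitem{RW} Z. Ren and S. Wang, Size of chaos for Gibbs measures of mean field interacting diffusions, arXiv:2411.14236.
\bibitem{Si} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983), 525--571.
\bibitem{WZ} Z. Wang and X. Zhao, Uniform partition-function estimates for Coulomb modulated energy at all positive temperatures, arXiv:2609.00867.
\bibitem{Zh} M. S. Zhang, Sharp propagation of chaos in R\'enyi divergence, arXiv:2601.10076.
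\end{thebibliography}

\end{document}
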